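# Randomized Exploration in Factored-State MDPs and Its Quasi-Polynomial Price

Claude

*Autonomous unpublished manuscript*

***Abstract*— Strehl bounded the sample complexity of factored Rmax and factored IE by a quantity linear in the number of parameters of a factored-state MDP. We determine how far this dependence can be reduced when the discount factor $\gamma$ and the number of actions are fixed, the structure and rewards are known, and computation is unrestricted. Let the model have $n$ factors, $N$ transition components and $d$ values per factor, so up to $Nd$ parameters. Suppose that $d$ and $1/\epsilon$ exceed a constant and that $n$ lies between a constant multiple of $\ln(N/\epsilon)$ and $N/4$. Up to logarithms and powers of $1/\epsilon$, the optimal sample complexity is $N\min\{n,d\}$ for deterministic algorithms and $N\min\{n,d,F(1/\epsilon)\}$ for randomized ones. Here $F$ is an explicit power series with $\ln F(x)\sim\ln^2x/(2\ln(1/\gamma))$. A bound nearly linear in $N$ for all $n$ and $d$ is therefore possible, but it requires both randomization and a quasi-polynomial dependence on $1/\epsilon$.**

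## I. Introduction

A factored-state Markov Decision Process can be learned without visiting most of its states. Kearns and Koller proved this for dynamic Bayesian networks (DBNs) [1]. Strehl replaced the network by an arbitrary *dependency function* and analyzed two algorithms, factored Rmax and factored IE [2]. Each fails to be $\epsilon$-optimal on $\tilde O(n^2\Psi/(\epsilon^3(1-\gamma)^6))$ timesteps, where $n$ is the number of factors and $\Psi$ is the number of parameters. If the model consists of $N$ unknown distributions, each on $d$ values, then $\Psi=Nd$.

In a flat MDP the number of parameters overstates the difficulty. Delayed Q-learning has sample complexity nearly linear in the number of unknown distributions, and polynomial in $1/\epsilon$ [3]. It is natural to ask whether $n^2\Psi$ can likewise be replaced by $N$.

We answer this question for a fixed discount factor and a fixed number of actions. First, we prove lower bounds using two actions. Under the size conditions of Theorem 1, deterministic algorithms make $\Omega(N\min\{n,d\})$ mistakes. Randomized algorithms do so too, until $\min\{n,d\}$ passes a quasi-polynomial function of $1/\epsilon$. Second, we give a randomized algorithm, *Factored Dithering*, whose sample complexity is $N$ times that function, up to logarithms and powers of $1/\epsilon$. Third, we give a deterministic algorithm, *Layered Rmax*, with sample complexity $\tilde O(N\min\{n,d\}/\epsilon^3)$.

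The case $n=d=N/4$ illustrates the results. At a small fixed $\epsilon$, every deterministic algorithm makes $\Omega(N^2)$ mistakes, whatever thresholds or bonuses it uses, while Factored Dithering makes $O(N\ln^2N)$. Yet once $\epsilon$ falls to $e^{-C\sqrt{\ln N}}$ for a suitable constant $C$, all algorithms make $\Omega(N^2)$ mistakes. In particular, no bound of the form $\Psi^{1-c}\,\mathrm{poly}(1/\epsilon)$ with $c>0$ is possible.

### A. Related Work

Later work on factored MDPs with known structure mostly concerns regret [4]–[7]. The leading terms in [5], [6] have no polynomial dependence on $d$. However, they contain the logarithm of the number of states, which is at least of order $n$, and their lower-order terms are polynomial in $d$. The lower bounds in [5]–[7] charge at most a constant for each row of the transition tables. To our knowledge, neither a lower bound superlinear in $N$ nor a general upper bound nearly linear in $N$ has appeared for the sample complexity of exploration.

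Several of our tools have earlier sources. The hard instance gives feedback of the apple-tasting type [8], for which randomization is known to help [9]. Elder used linear codes to keep a posterior uncertain in adaptive data analysis [10]. Factored Dithering chooses actions by inverse gap weighting [11], [12], and other guarantees for dithering appear in [13]. Its weight update follows the idea of defensive forecasting [14], and its experts resemble the small databases of [15]. Layered Rmax uses the variance decomposition over factors of [6] and the union bound over doubling schedules of [16]. The function $F$ is a rescaling of one studied by Mahler [17].

## II. Background and Notation

An MDP has states $\mathcal S$, $A$ actions, a known reward function $R(s,a)\in[0,1]$, transition distributions $T(s,a)$, and a discount factor $0<\gamma<1$. Its optimal value functions are $V^*$ and $Q^*$. We put $H=1/(1-\gamma)$ and write $Pf$ for the mean of $f$ under $P$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. *Unspecified constants may depend on $\gamma$ and $A$, and on nothing else.*

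### A. The Transition Model

We use the model of [2]. A state of a **factored-state MDP** (**f-MDP**) gives values to factors $X_1,\dots,X_n$, each with at most $d$ values, where $d\ge2$. A known **dependency function** $D$ assigns an identifier to each state, action and factor, and

$$T(s'|s,a)=\prod_{i=1}^nP(s_i'\mid D(s,a,X_i)).$$

The pairs $(X_i,D(s,a,X_i))$ are the **transition components** of $(s,a)$. There are $N\ge n$ components in all, and only their distributions are unknown. We may suppose that each component has an independent sequence of samples drawn in advance, and that each use of the component reads the next sample.

### B. Learning Efficiently

An algorithm maps each history to a distribution over actions. It is **deterministic** if these distributions are point masses. Let $E_t$ denote expectation given the history through the state $s_t$, before the action $a_t$ is drawn.

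*Definition 1:* (from [18]) Let $V^{\mathcal A_t}(s_t)=E_t\sum_{u\ge0}\gamma^uR(s_{t+u},a_{t+u})$. Timestep $t$ is a **mistake** if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. The **sample complexity** is the total number of mistakes.

*Definition 2:* For $x\ge0$, let

$$F(x)=\sum_{\ell\ge0}F_\ell(x),\qquad F_\ell(x)=\gamma^{\ell(\ell+1)/2}\,\frac{x^\ell}{\ell!}.$$

*Theorem 1:* Fix $\gamma$ and $A\ge2$. There is a constant $C$ for which the following holds whenever

$$\epsilon\le1/C,\qquad d\ge C,\qquad C\ln(N/\epsilon)\le n\le N/4.\tag{1}$$

Consider the f-MDPs with $A$ actions and at most $n$ factors, $N$ components and $d$ values per factor. Up to factors polynomial in $1/\epsilon$ and $\ln(Nd/\delta)$, the least sample complexity that can be guaranteed on this class with probability $1-\delta$ is

- $N\min\{n,d\}$ for deterministic algorithms, and
- $N\min\{n,d,F(1/\epsilon)\}$ for randomized algorithms.

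Theorem 1 follows by combining Theorems 2, 3 and 4 with part (c) of the next lemma.

*Lemma 1:*

(a) $xF(x)\le F(2x/\gamma)$.

(b) If $x\ge1/\gamma$ and $L$ is the largest integer with $\gamma^Lx\ge L$, then $F(x/2)\le2F_L(x)$.

(c) For each constant $c\ge1$ and all $x\ge2/\gamma$, $F(cx)\le x^{O(1)}F(x)$.

(d) $\ln F(x)\sim\ln^2x/(2\ln(1/\gamma))$ as $x\to\infty$.

*Proof:* We have $F_\ell(x)/F_{\ell-1}(x)=\gamma^\ell x/\ell$. Hence $xF_{\ell-1}(x)\le F_\ell(2x/\gamma)$, which gives (a). The same ratio shows that $F_L(x)$ is the largest term, and (b) follows from $F(x/2)=\sum_\ell2^{-\ell}F_\ell(x)$. Applying (b) at $2cx$ gives $F(cx)\le2(2c)^LF_L(x)$ with $L=O(\ln x)$, which proves (c).

For (d), the upper bound follows from $\gamma^{\ell^2/2}x^\ell\le\exp(\ln^2x/(2\ln(1/\gamma)))$. The term with $\ell=\lfloor\ln x/\ln(1/\gamma)\rfloor$ gives the lower bound. ■

### C. A Framework for the Upper Bounds

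Let $\alpha=\epsilon/(11H)$. Both of our algorithms have the following form.

*Definition 3:* On timestep $t$, a **forecasting algorithm** computes from its history two functions $V_t,U_t:\mathcal S\to[0,H]$, and forecasts $v_t(a)\in[0,H]$ of the numbers $\mu_t(a)=T(s_t,a)U_t$. The **gaps**

$$g_t(a)=V_t(s_t)-R(s_t,a)-\gamma v_t(a)$$

must be nonnegative and satisfy $E_tg_t(a_t)\le\alpha$. Timestep $t$ is an **escape** if $|v_t(a_t)-\mu_t(a_t)|>3\alpha$ or $\|U_t-V_{t+1}\|_\infty>\alpha$. We write $J_t$ for the indicator of an escape, and $\zeta=\sum_tJ_t$.

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

*Lemma 2:* Let $0<\rho<1$ be a constant, and let $\Phi_t\in[0,B]$ be determined by the history through $s_t$. If $\Phi_t\le\rho E_t\max\{\Phi_{t+1},BJ_t\}$ for all $t$, then with probability at least $1-\delta/4$,

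$$\sum_t\Phi_t=O\big(B(\zeta+\ln(1/\delta))\big).$$

*Proof:* Scale so that $B=1$. Put $\Phi_t'=\max\{\Phi_{t+1},J_t\}$ and $\lambda=1-\rho$. Convexity gives $E_te^{-\lambda\Phi_t'}\le\exp(-(1-e^{-\lambda})E_t\Phi_t')$, and $1-e^{-\lambda}\ge\lambda(1+\rho)/2$. By Ville's inequality, with probability at least $1-\delta/4$, every $t'$ satisfies

$$\frac{1+\rho}{2\rho}\sum_{t\le t'}\Phi_t\le\sum_{t\le t'}\Phi_t'+\frac{\ln(4/\delta)}{\lambda}\le\sum_{t\le t'}\Phi_t+1+\zeta+\frac{\ln(4/\delta)}{\lambda}.$$

The coefficient on the left exceeds $1$, so rearranging proves the claim. ■

*Lemma 3:* (Accuracy) With probability at least $1-\delta/4$, a forecasting algorithm has $V_t(s_t)-V^{\mathcal A_t}(s_t)>6H\alpha$ on only $O((\zeta+\ln(1/\delta))/\epsilon)$ timesteps.

*Proof:* Let $e_t=V_t(s_t)-V^{\mathcal A_t}(s_t)$ and

$$b_t=v_t(a_t)-\mu_t(a_t)+U_t(s_{t+1})-V^{\mathcal A_{t+1}}(s_{t+1}).$$

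Then $e_t\le\alpha+\gamma E_tb_t$, and so $e_t-5H\alpha\le\gamma E_t[b_t-4\alpha-5H\alpha]$. We always have $b_t\le2H$, and $b_t\le e_{t+1}+4\alpha$ when $J_t=0$. Apply Lemma 2 to $\Phi_t=(e_t-5H\alpha)_+$ with $\rho=\gamma$ and $B=2H$. ■

## III. A Hard Family of f-MDPs

In our construction, the state stores the samples that the agent has drawn from a component. From these it forms a guess at the component's distribution, and it repeatedly offers the agent a bet that the guess is right. Taking the bet yields another sample. The guess is usually wrong, so betting is usually a mistake. But an agent that stops betting may have stopped at a correct guess, and then every refusal is a mistake.

A randomized agent can bet with probability of order $\epsilon$ without making a mistake. We therefore put the bet behind a sequence of gates, so that these small probabilities multiply.

**Parameters.** Assume (1) with $C$ large. Let $x=1/(60\epsilon)$, and let $L$ be as in Lemma 1(b). Define

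$$\theta_h=\frac45+\frac h{10L},\qquad\Delta_h=\frac{\gamma^h}{20L},\qquad q_h=\frac{\epsilon}{\Delta_h},\qquad\Gamma=\prod_{h=1}^L\frac1{q_h}.$$

Since $L\le\gamma^Lx$, we have $q_h\le1/3$ for $h\le L$. Since $L!\ge(L/3)^L$,

$$\Gamma=\gamma^{L(L+1)/2}(3x/L)^L\ge F_L(x)\ge\tfrac12F\big(1/(120\epsilon)\big).\tag{2}$$

Let $k$ be the largest multiple of $4$ not exceeding $\min\{d/2,\,n/256,\,\Gamma/128\}$. Against a deterministic algorithm, omit the last entry of the minimum. We can make $k$ exceed any given constant by increasing $C$. Let $K=N-2n$, so that $K\ge N/2\ge512k$. Let $W$ be the least integer with $\gamma^WH\le\Delta_L$.

**The unknown components.** One factor, the *sampler*, has domain $[k]\times\{0,1\}$. For each $j\in[K]$ there is a hidden word $u^j\in\mathbb F_2^k$. Identifier $j$ makes the sampler output $(i,u^j_i)$ for a uniform position $i$. One further identifier gives it a fixed value when it is not in use.

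**The guess.** For a $k\times k$ matrix $G$ over $\mathbb F_2$, let $G_r$ consist of its first $r+5$ columns. A set $I$ of $r<k/4$ positions is *free* if the rows of $G_r$ indexed by $I$ are linearly independent. For uniform $G$, a given set fails to be free with probability at most $2^r2^{-(r+5)}=1/32$. We can therefore fix $G$ so that a uniform ordering of $[k]$ has, in expectation, at most $k/128$ non-free prefixes of length below $k/4$.

The state holds a *record* $(I,u_I)$ of the positions and bits seen so far for the current word $u$. If $I$ is free and $|I|=r$, the *guess* $\hat u$ is a vector in the column space of $G_r$ that agrees with the record. It is selected by a fixed Gaussian elimination procedure.

**The dynamics.** There are $K$ phases, after which no reward is paid. Phase $j$ uses the word $u^j$, starts with an empty record, and lasts $k^2$ rounds. A round consists of $L$ gate steps numbered $h=L,\dots,1$, one payoff step, and a pause of $W$ steps. The record determines which of three kinds of round is played.

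- If $|I|\ge k/4$, the round is *idle*. Nothing is sampled or paid.
- If $|I|<k/4$ and $I$ is not free, the round is *forced*. Nothing is paid, and one sample is drawn whatever the agent does.
- Otherwise the round is an *offer*. At gate $h$, action *quit* pays $\gamma^h\theta_h$, and nothing more is sampled or paid in that round. Action *go* pays nothing and passes the gate. Passing gate $1$ draws a sample $(i,b)$, and the payoff step then pays $1$ if $b=\hat u_i$.

All other rewards are zero. A drawn sample enters the record after the payoff step. If $A>2$, the extra actions are copies of *quit*.

The record, counters and flags take $2k+O(\ln(N/\epsilon))\le n-1$ binary factors. Each has two identifiers, "write 0" and "write 1", between which $D$ chooses. There are thus at most $K+1+2(n-1)\le N$ components. Neither $D$ nor $R$ depends on the hidden words.

## IV. Analysis of the Hard Family

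This section proves both lower bounds.

*Theorem 2:* Fix $\gamma$ and assume (1) with $C$ sufficiently large. For every algorithm there is an f-MDP in the family above on which, with probability greater than $1/2$, the algorithm makes

$$\Omega\big(N\min\{n,\ d,\ F(1/(120\epsilon))\}\big)$$

mistakes. For a deterministic algorithm the bound is $\Omega(N\min\{n,d\})$.

### A. Analysis Details

A decision at gate $h$ of an offer is **bold** if the algorithm gives *go* probability greater than $q_h$, and **timid** otherwise. This depends only on the history. Let $p$ be the fraction of positions at which the guess agrees with the current word.

*Lemma 4:* A bold decision with $p\le4/5$ is a mistake. So is a timid decision with $p=1$.

*Proof:* Later rounds contribute between $0$ and $\gamma^WH\le\Delta_h$ to any value at gate $h$. Measured from gate $h$, quitting at gate $h'\le h$ is worth $\gamma^h\theta_{h'}$ within the round, and passing all gates is worth $\gamma^hp$.

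If $p\le4/5=\theta_0$, then $Q^*$ favors *quit* by at least $\gamma^h(\theta_h-\theta_{h-1})-\Delta_h=\Delta_h$. If $p=1$, it favors *go* by at least $\gamma^h/10-\Delta_h\ge\Delta_h$. Finally,

$$V^*(s_t)-V^{\mathcal A_t}(s_t)\ge E_t[V^*(s_t)-Q^*(s_t,a_t)].$$

The right side exceeds $q_h\Delta_h=\epsilon$ in the first case. It is at least $(1-q_h)\Delta_h\ge2\epsilon$ in the second. ■

Draw the hidden words independently from the following prior. With probability $1/2$, the word is uniform on $\mathbb F_2^k$. Otherwise, choose $r$ uniformly from $\{0,\dots,k/4-1\}$, and choose the word uniformly from the column space of $G_r$.

*Lemma 5:* Let $Y$ be the number of rounds of a phase that contain a mistake of a kind listed in Lemma 4. Given the earlier words and the history before the phase, $E[Y]\ge k/64$.

*Proof:* Write $E^{\rm un}$ for expectation when the word $u$ is uniform, and $E^r$ when it is drawn from the column space of $G_r$. Let $Y_r'$ count the offers with $|I|=r$ whose first decision is timid, and let $Y'=\sum_rY_r'$.

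Fix a history of the phase that ends at the start of such an offer. It has the same probability, say $\lambda$, under every word that agrees with its record, and probability zero under the other words. For uniform $u$, its probability is therefore $\lambda2^{-r}$. For $u$ drawn from the column space of $G_r$, the history occurs together with $u=\hat u$ with probability at least $\lambda2^{-r-5}$. In that event the timid decision is a mistake. Summing over histories gives

$$E^r[Y]\ge E^{\rm un}[Y_r']/32.\tag{3}$$

Now let $u$ be uniform. The positions in the component's sample sequence are independent of $u$, and their first appearances order $[k]$ uniformly. Consider four events.

1. More than $k/16$ prefixes of length below $k/4$ are not free. By Markov's inequality, this has probability at most $1/8$.
2. In more than $k/16$ offers, the agent passes every gate by a timid decision. A deterministic agent never does so. For a randomized agent the expected number of such offers is at most $k^2/\Gamma\le k/128$, so the probability is at most $1/8$.
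3. Some free prefix yields a guess with $p>4/5$. At length $r$, the number of agreements is $r+\mathrm{Bin}(k-r,1/2)$, whose mean is at most $5k/8$. Hoeffding's inequality bounds the probability by $ke^{-k/17}$.
4. The first $k^2/4$ samples contain fewer than $k/4$ distinct positions. The expected number of samples needed to see $k/4$ positions is at most $k/3$, so the probability is at most $4/(3k)$.

For large $k$, with probability at least $1/2$ none of these occurs. Suppose so. If at least $k/8$ offers contain a bold decision, then $Y\ge k/8$.

Otherwise, the record grows at most $k/16$ times in forced rounds, at most $k/16$ times in wholly timid offers, and fewer than $k/8$ times in the remaining offers. It never reaches size $k/4$. Hence no round is idle and fewer than $k^2/4$ are forced, which gives $Y'\ge3k^2/4-k/8\ge k^2/2$. The two cases together show that

$$\frac8kE^{\rm un}[Y]+\frac2{k^2}E^{\rm un}[Y']\ge\frac12.$$

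By (3) and the choice of prior,

$$E[Y]\ge\frac12E^{\rm un}[Y]+\frac1{16k}E^{\rm un}[Y']\ge\frac k{64}.\qquad■$$

### B. Proof of Main Theorem

*Proof:* (of Theorem 2). Let $Y_j\le k^2$ be the count of Lemma 5 for phase $j$. Given the earlier phases and words, $e^{-Y_j/k^2}$ has expectation at most $\exp(-(1-1/e)/(64k))$. Since $K\ge512k$,

$$\Pr\Big[\sum_jY_j\le\frac{Kk}{256}\Big]\le\exp\Big(\frac K{256k}-\frac{(1-1/e)K}{64k}\Big)<\frac12.$$

This probability is an average over the hidden words, so the inequality holds for some fixed choice of them. The theorem follows from $K\ge N/2$, the definition of $k$, and (2). ■

When $N$ is large enough, the same bounds hold in the narrower model of [1].

*Corollary 1:* Let $\epsilon\le1/C$, $d\ge C$ and $N\ge(d/\epsilon)^C$, with $C$ sufficiently large. Consider two-action DBNs with at most $N$ table rows in total and at most $d$ values per factor. The conclusion of Theorem 2 holds for this class, with bounds $\Omega(N\min\{d,F(1/(120\epsilon))\})$ and $\Omega(Nd)$ respectively.

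*Proof:* Drop $n/256$ from the definition of $k$. Represent the step within a round by a ring of bits containing a single $1$. The sampler depends on the action, the phase number and $O(1)$ other bits, so it needs $O(K)$ rows. Each record bit depends on the sampler and $O(1)$ bits, for $O(k^2)$ rows in all.

The next round's counters, record, kind and guess are computed from the current record and counters by a Boolean circuit of fan-in two and size $\mathrm{poly}(k,\ln K)$. Give each node of the circuit a binary factor. Lengthen the pause so that the outputs settle, and copy them into place at its end.

The network has $O(K)+\mathrm{poly}(k,\ln(K/\epsilon))$ rows, so we can take $K=\Omega(N)$ with $K\ge512k$. The added factors are functions of the history, and the analysis allows any longer pause. The proof of Theorem 2 therefore applies unchanged. ■

## V. Factored Dithering

Like factored Rmax, this algorithm calls a component *known* once it has been sampled

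$$m_0=\left\lceil2n^2H^2(d+\ln(4N/\delta))/\alpha^2\right\rceil$$

times. A state-action pair is known when all its components are. At most $Nm_0$ timesteps use unknown pairs, but we cannot afford a mistake on each of them. The algorithm therefore makes forecasts for unknown pairs by combining many coarse models.

Let $m=\lceil H^2\ln(2Nm_0)/\alpha^2\rceil$. A **table** $z$ gives each component a list of $m$ values from its factor's domain. For each $\ell\le m$, the $\ell$th entries of the lists for the components of $(s,a)$ form a state. Let $T_z(s,a)$ be the empirical distribution of these $m$ states. The set $\mathcal Z$ of all tables satisfies $\ln|\mathcal Z|\le mN\ln d$.

Let $\phi(y)=\mathrm{sign}(y)(|y|-\alpha)_+$. For positive weights $w$ and numbers $e$, both indexed by $\mathcal Z$, the function

$$v\mapsto\sum_zw_z\,\phi(e_z-v)\tag{4}$$

is continuous and nonincreasing, and its zeros form a nonempty compact interval. Let $\mathrm{mid}(w,e)$ be the midpoint of that interval. It is nondecreasing in $e$, commutes with adding a constant to $e$, and returns the common value when $e$ is constant. Hence it lies in $[\min e,\max e]$ and is $1$-Lipschitz in the maximum norm.

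The algorithm keeps weights $w_t$, initially the uniform distribution. For $f:\mathcal S\to[0,H]$, it forecasts $T(s,a)f$ as follows. If $(s,a)$ is known, $\hat T_t(s,a)[f]$ is the mean of $f$ under the product of the empirical distributions of the first $m_0$ samples of its components. Otherwise,

$$\hat T_t(s,a)[f]=\mathrm{mid}\big(w_t,(T_z(s,a)f)_{z\in\mathcal Z}\big).$$

On timestep $t$ the algorithm does three things.

1. It solves $V_t(s)=\max_a\{R(s,a)+\gamma\hat T_t(s,a)[V_t]\}$. The right side is a contraction on $[0,H]^{\mathcal S}$, so there is a unique solution. It sets $U_t=V_t$ and $v_t(a)=\hat T_t(s_t,a)[V_t]$.
2. It fixes one action with gap zero. Every other action $a$ is played with probability $1/(A(1+g_t(a)/\alpha))$, and the fixed action receives the remaining probability.
3. If $(s_t,a_t)$ was unknown, it updates the weights by
$$w_{t+1}(z)=w_t(z)\big(1+\eta\,\phi_t(z)\,(V_t(s_{t+1})-v_t(a_t))\big),$$
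where $\phi_t(z)=\phi(T_z(s_t,a_t)V_t-v_t(a_t))$ and $\eta=\alpha/(2H^4)$. Otherwise the weights stay the same.

Step 2 gives $E_tg_t(a_t)\le\alpha$, so this is a forecasting algorithm. Step 3 changes each weight by a relative amount of at most $\kappa=\eta H^2\le1/22$. It preserves the total weight, because $v_t(a_t)$ is a zero of (4).

## VI. Analysis of Factored Dithering

We now show that the function $F$ in Theorem 2 also suffices.

*Theorem 3:* There is a constant $C=C(\gamma,A)$ such that on every f-MDP with $A$ actions, with probability at least $1-\delta$, Factored Dithering makes at most

$$F(C/\epsilon)\cdot N\ln d\cdot\ln(Nd/\delta)$$

mistakes.

### A. Analysis Details

We first show that the value function changes slowly.

*Lemma 6:* If no component becomes known on timestep $t$, then $\|V_{t+1}-V_t\|_\infty\le\alpha$.

*Proof:* Fix $e\in[0,H]^{\mathcal Z}$ and let $v=\mathrm{mid}(w_t,e)$. At $v$, the positive and negative terms of (4) have the same total magnitude $\sigma$. If $\sigma=0$, the zero set is $[\max e-\alpha,\min e+\alpha]$ for all positive weights, so the midpoint does not move.

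Suppose $\sigma>0$. Each positive value of $\phi(e_z-v)$ is at most $H$. Raising $v$ by $2\kappa H$ therefore multiplies it by at most $1-2\kappa$, and no negative term shrinks in magnitude. With weights $w_{t+1}$, the sum at $v+2\kappa H$ is at most

$$(1+\kappa)(1-2\kappa)\sigma-(1-\kappa)\sigma<0.$$

By symmetry, it is positive at $v-2\kappa H$. Every forecast thus moves by at most $2\kappa H=\alpha/H$, and the fixed point moves by at most $\alpha$. ■

*Lemma 7:* With probability at least $1-\delta/2$,

$$\zeta=O\big(\epsilon^{-5}N\ln d\,\ln(Nd/(\epsilon\delta))\big).$$

*Proof:* An empirical distribution of $m_0$ samples on $d$ values has L1 error at least $y$ with probability at most $2^de^{-m_0y^2/2}$ [19]. So with probability at least $1-\delta/4$, every known component has L1 error at most $\alpha/(nH)$. L1 error is subadditive over products, so all forecasts at known pairs are then accurate to within $\alpha$.

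In the rest of the proof, sums run over the timesteps that use unknown pairs. Abbreviate $v_t=v_t(a_t)$, $\mu_t=\mu_t(a_t)$ and $y_t=V_t(s_{t+1})$. No weight exceeds $1$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Hence every table satisfies

$$\eta\sum_t\phi_t(z)(y_t-v_t)-\eta^2H^2\sum_t\phi_t(z)^2\le\ln|\mathcal Z|.$$

Given the history and $a_t$, the variable $y_t\in[0,H]$ has mean $\mu_t$. By Hoeffding's lemma, Ville's inequality and a union bound, with probability at least $1-\delta/4$ every table also satisfies

$$\eta\sum_t\phi_t(z)(\mu_t-y_t)-\tfrac18\eta^2H^2\sum_t\phi_t(z)^2\le\ln(4|\mathcal Z|/\delta).$$

Fix such a run, and draw a table with independent entries from the true component distributions. For each of the at most $Nm_0$ timesteps in question, $T_z(s_t,a_t)V_t$ is an average of $m$ independent variables with mean $\mu_t$. Since $2Nm_0e^{-2m\alpha^2/H^2}<1$, some table $z$ has $|T_z(s_t,a_t)V_t-\mu_t|\le\alpha$ on all these timesteps.

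For this table, $\phi_t(z)(\mu_t-v_t)\ge\phi_t(z)^2$. Adding the two displayed inequalities gives

$$\sum_t\phi_t(z)^2\le\frac4\eta\ln(4|\mathcal Z|/\delta).$$

If $|v_t-\mu_t|>3\alpha$, then $|\phi_t(z)|>\alpha$. Together with Lemma 6, this yields $\zeta\le N+4\ln(4|\mathcal Z|/\delta)/(\eta\alpha^2)$, which is the stated bound. ■

Factored Dithering is not optimistic, so we must also count the timesteps on which it underestimates $V^*$. This is where $F$ enters. Let $\ell_0$ be the least integer with $\gamma^{\ell_0}\le1/(4A)$, and define the convex nondecreasing function

$$\psi(x)=\sum_{\ell\ge\ell_0}F_\ell(4Ax_+).$$

*Lemma 8:* For all real $x$ and all $u\ge0$, we have $2A(1+u)\,\psi(\gamma x-u)\le\psi(x)$.

*Proof:* We may assume $\gamma x>u$. By the choice of $\ell_0$, $\psi(\gamma x-u)\le\psi(\gamma x)\le\psi(x)/(4A)$. Also,

$$u\,\psi(\gamma x-u)\le\int_0^{\gamma x}\psi(y)\,dy=\frac1{4A}\sum_{\ell\ge\ell_0}F_{\ell+1}(4Ax)\le\frac{\psi(x)}{4A}.$$

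Add the two bounds. ■

*Lemma 9:* With probability at least $1-\delta/4$, we have $V^*(s_t)-V_t(s_t)>5H\alpha$ on only $O\big(F(8AH/\alpha)(\zeta+\ln(1/\delta))\big)$ timesteps.

*Proof:* Let $o_t=V^*(s_t)-V_t(s_t)$ and

$$b_t=\mu_t(a_t)-v_t(a_t)+V^*(s_{t+1})-V_t(s_{t+1}).$$

We always have $b_t\le2H$, and $b_t\le o_{t+1}+4\alpha$ when $J_t=0$. If $a^*$ is optimal at $s_t$, the Bellman equation gives

$$o_t+g_t(a^*)=\gamma E_t[b_t\mid a_t=a^*].$$

Put $u=g_t(a^*)/\alpha$, $x_t=o_t/\alpha-4H$ and $x_t'=b_t/\alpha-4-4H$. Then $x_t\le\gamma E_t[x_t'\mid a_t=a^*]-u$. The action $a^*$ is played with probability at least $1/(A(1+u))$. Lemma 8 and Jensen's inequality now give

$$\psi(x_t)\le\frac{E_t[\psi(x_t')\mid a_t=a^*]}{2A(1+u)}\le\tfrac12E_t\psi(x_t')\le\tfrac12E_t\max\{\psi(x_{t+1}),BJ_t\},$$

where $B=\psi(2H/\alpha)\le F(8AH/\alpha)$. Apply Lemma 2 with $\Phi_t=\psi(x_t)$. Whenever $o_t>5H\alpha$, we have $\Phi_t\ge\psi(1)$, which is a positive constant. ■

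### B. Proof of Main Theorem

*Proof:* (of Theorem 3). Since $\epsilon=5H\alpha+6H\alpha$, every mistake is counted by Lemma 3 or Lemma 9. The conclusions of these lemmas and Lemma 7 hold together with probability at least $1-\delta$. The number of mistakes is then

$$O\big(\epsilon^{-7}F(88AH^2/\epsilon)\,N\ln d\,\ln(Nd/\delta)\big).$$

Repeated use of Lemma 1(a) absorbs the leading constant and the power of $1/\epsilon$ into the argument of $F$. ■

## VII. Layered Rmax

It remains to match the term $N\min\{n,d\}$. We modify factored Rmax so that successive Bellman backups use disjoint data. Let $\iota=C_1\ln(Nd/(\epsilon\delta))$ for a large constant $C_1$, and put

$$\beta=\iota\min\{n,d\},\qquad\rho_0=(\alpha/(4H))^2,\qquad\ell^*=\lceil\log_2(4nd\iota/\rho_0)\rceil.$$

The number of *layers* is the least integer $\Lambda$ with $\gamma^{\Lambda-1}H\le\alpha$.

The samples of each component are cut into consecutive *groups* $\ell=0,\dots,\ell^*$, and later samples are ignored. Group $\ell$ contains one *batch* of $2^\ell$ samples for each layer. The *level* of a component is the index of its last complete group.

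Suppose that all components of $(s,a)$ have levels, say $\ell_1,\dots,\ell_n$. Then $\hat T^h(s,a)$ denotes the product of the empirical distributions of the layer-$h$ batches in those groups. The pair is *trusted* if, in addition, $\sum_i\beta2^{-\ell_i}\le\rho_0$.

With layer indices taken modulo $\Lambda$, the algorithm solves $V^h(s)=\max_aQ^h(s,a)$, where

$$Q^h(s,a)=\begin{cases}R(s,a)+\gamma\hat T^h(s,a)V^{h+1}&\text{if }(s,a)\text{ is trusted,}\\R(s,a)+\gamma H&\text{otherwise.}\end{cases}$$

We abbreviate these equations as $V^h=\mathcal B_hV^{h+1}$. On timestep $t$ the algorithm acts greedily for $Q^h$ with $h=t\bmod\Lambda$, breaking ties by a fixed rule. It is a deterministic forecasting algorithm with $V_t=V^h$ and $U_t=V^{h+1}$.

## VIII. Analysis of Layered Rmax

For a fixed discount factor, the next bound replaces the $n^2\Psi$ of [2] by $N\min\{n,d\}$ and keeps the same power of $1/\epsilon$.

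*Theorem 4:* On every f-MDP, with probability at least $1-\delta$, Layered Rmax makes

$$O\left(\frac{N\min\{n,d\}}{\epsilon^3}\ln^4\frac{Nd}{\epsilon\delta}\right)$$

mistakes. The constant depends only on $\gamma$.

### A. Analysis Details

A *test* is a function from a factor's domain to $[0,1]$. Let $b$ be a batch from $P$ with empirical distribution $\hat P$. We call it **$Z$-accurate** on a test $\tau$ if

$$|\hat P\tau-P\tau|\le\sqrt{Z\,\mathrm{Var}_P(\tau)/|b|}+Z/|b|.$$

By Bernstein's inequality, this fails for a fixed test with probability at most $2e^{-Z/2}$.

Choose one batch $b_i$ for each factor, with true distribution $P_i$ and empirical distribution $\hat P_i$. Let $T$ and $\hat T$ be the corresponding products. For $f:\mathcal S\to[0,1]$, let $f_i(x_1,\dots,x_i)$ be the average of $f$ over the remaining coordinates under $P_{i+1},\dots,P_n$. Write $\hat P_{<i}$ for averaging the first $i-1$ coordinates under their empirical distributions. The **tests of $f$** for $b_i$ are

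$$\tau_i=\hat P_{<i}f_i,\qquad\tau_i'=\hat P_{<i}(f_i^2).$$

For a given $f$, they involve samples of earlier factors only.

*Lemma 10:* Suppose that each $b_i$ is $Z_i$-accurate on its two tests, and that $\rho=\sum_iZ_i/|b_i|\le1$. Then $|\hat Tf-Tf|\le4\sqrt\rho$.

*Proof:* Let $\sigma_i=\hat P_{<i}\mathrm{Var}_{P_i}(f_i)$ and $\sigma=\sum_i\sigma_i$. Variance is convex and squaring is $2$-Lipschitz on $[0,1]$, so $\mathrm{Var}(\tau_i)\le\sigma_i$ and $\mathrm{Var}(\tau_i')\le4\sigma_i$. Telescoping gives

$$\hat Tf-Tf=\sum_i(\hat P_i-P_i)\tau_i,\qquad\hat T(f^2)-(Tf)^2=\sigma+\sum_i(\hat P_i-P_i)\tau_i'.$$

By Cauchy–Schwarz, the second identity implies $\sigma\le1+2\sqrt{\rho\sigma}+\rho$, and hence $\sqrt\sigma\le3$. The first then gives $|\hat Tf-Tf|\le\sqrt{\rho\sigma}+\rho\le4\sqrt\rho$. ■

The order in which groups are completed depends on the data, so we treat all orders at once. There are $M=N(\ell^*+1)$ groups. A *schedule* lists the components in the order in which they complete groups, with ties broken arbitrarily. There are at most $(N+1)^M$ schedules. Each prefix of a schedule fixes the levels, and so defines the operators $\mathcal B_h$ from the samples drawn in advance. Put

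$$\tilde V^{h+1}=\mathcal B_{h+1}\cdots\mathcal B_{h+\Lambda-1}0.$$

This function uses no samples of layer $h$, and $\|\tilde V^{h+1}-V^{h+1}\|_\infty\le\gamma^{\Lambda-1}H\le\alpha$.

Fix a schedule and a batch $b$ of layer $h$. Collect the tests of $\tilde V^{h+1}/H$ for $b$, over all prefixes and all products $\hat T^h(s,a)$ that use $b$. There are at most $2(M+1)N^n$ of them. Let $Z_b$ be the least $Z\ge0$ for which $b$ is $Z$-accurate on them all.

**Event A1** *Every batch is $d\iota$-accurate on every test.*

**Event A2** *For every choice of one batch per factor, each chosen batch is $n\iota$-accurate on its tests of $V^*/H$.*

**Event A3** *For every schedule and layer, the sum of $Z_b$ over the batches of that layer is $O(Nn\iota^2)$.*

*Lemma 11:* If $C_1$ is large enough, each of these events has probability at least $1-\delta/4$.

*Proof:* Except with probability $2M\Lambda de^{-\iota/2}\le\delta/4$, every batch is $\iota$-accurate on the indicator of each value. Write $(\hat P-P)\tau=\sum_x(\hat P(x)-P(x))(\tau(x)-P\tau)$ and apply Cauchy–Schwarz to obtain A1.

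The tests in A2 are independent of the batch being tested. The failure probability is therefore at most $4(M\Lambda)^{n+1}e^{-n\iota/2}\le\delta/4$.

For A3, fix a schedule and a layer. Condition on the other layers, and reveal this layer's batches in order of factor. The tests for a batch are determined before it is revealed. For a single test, the least valid $Z$ satisfies $\Pr[Z>z]\le2e^{-z/2}$, so $Ee^{Z/4}\le3$. Bounding a maximum by a sum gives

$$E\exp\Big(\sum_bZ_b/4\Big)\le\big(6(M+1)N^n\big)^M.$$

Apply Markov's inequality and a union bound over schedules and layers. With probability at least $1-\delta/4$, each sum is at most

$$4M\ln\big(6(M+1)N^n(N+1)\big)+4\ln(4\Lambda/\delta)=O(Nn\iota^2).\qquad■$$

### B. Proof of Main Theorem

*Proof:* (of Theorem 4). Assume A1–A3. By A1, A2 and Lemma 10, every trusted pair satisfies $|(\hat T^h-T)V^*|\le4H\sqrt{\rho_0}=\alpha$. Every other pair has $Q^h\ge Q^*$. Hence $o=\max_{h,s}(V^*(s)-V^h(s))_+$ satisfies $o\le\gamma(\alpha+o)$, and so $o\le H\alpha$ at all times. Every mistake is therefore counted by Lemma 3, and it remains to bound $\zeta$.

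At most $M$ timesteps complete a group, and at most $N\Lambda$ use a component that has no level. Consider any other timestep, for which $U_t=V_{t+1}$. Define $Z_b$ from the schedule of the actual run, and let $Z_b'=\min\{Z_b,d\iota\}$. Put

$$\rho_t=\sum_i\frac{\beta+Z_{b_i}'}{|b_i|},$$

where $b_1,\dots,b_n$ are the batches used by $\hat T^h(s_t,a_t)$. If $\rho_t\le\rho_0$, the pair is trusted, and Lemma 10 gives $|(\hat T^h-T)\tilde V^{h+1}|\le\alpha$. The forecast error is then at most $3\alpha$, so there is no escape.

Batches in groups numbered $\ell^*$ contribute at most $2nd\iota/2^{\ell^*}\le\rho_0/2$ to $\rho_t$. On an escape, the other batches must contribute more than $\rho_0/2$. Each of those batches $b$ is used at most $2\Lambda|b|$ times before its component completes another group. Consequently,

$$\zeta\le M+N\Lambda+\frac{4\Lambda}{\rho_0}\sum_b(\beta+Z_b')=O\left(\frac{\Lambda^2\iota^2N\min\{n,d\}}{\epsilon^2}\right),$$

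where the last step uses A3 and $Z_b'\le d\iota$. Since $\Lambda=O(\iota)$, Lemma 3 completes the proof. ■

## IX. Conclusion

Under (1), the dependence on model size in the bounds of [2] can be reduced to $N\min\{n,d\}$, and deterministic algorithms can do no better. Randomized algorithms can reduce it to $N$, up to logarithms, at a price of $F(1/\epsilon)$. That price is optimal up to powers of $1/\epsilon$. The results rest on the following assumptions.

- **The Fixed-Discount Assumption** We treated $\gamma$ and $A$ as constants and did not determine the polynomial factors in $1/\epsilon$. The bound of Theorem 3 deteriorates rapidly as $\gamma$ approaches $1$, and we make no claim of optimality in the horizon.

- **The Mistake Criterion** Definition 1 evaluates the algorithm's policy before its action is drawn, so a poor action taken with small probability need not count as a mistake. Theorem 3 relies on this, and Theorem 2 shows how much it can be worth. The corresponding question for regret is a separate one.

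- **The Planning and Known-Structure Assumptions** As in [2], both algorithms are given $D$ and $R$, and both solve their models exactly. Factored Dithering also maintains exponentially many weights. We do not know whether its guarantee can be obtained with polynomially many calls to a planner for f-MDPs.
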